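# A Worst-Case Threshold for Derandomizing Simulated Annealing with Shrinking Heavy-Tailed Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing on $[0,1]^d$, $d\ge2$, when the first $R_n$ base-$b$ digits of the $n$-th proposal input come from a $(t,d)$-sequence and the other digits are random. Proposals are products of shrinking kernels of Cauchy or ASA type, with tails of order $p_n$ no smaller than $n^{-1/d}$. Under regularity and growth conditions on $p_n$ and $R_n$, we give a series test for almost sure convergence. It involves the time the sequence takes to visit all corners of the cube. When $p_n$ has order $n^{-\alpha}$ and $b$ is a prime power, the test locates the worst-case threshold for $R_n$ up to a bounded number of digits. The threshold is $d^{-1}\log_b(n^\alpha\log n)$ if $\alpha<1/d$, and $d^{-1}\log_b(n^{1/d}\log\log n)$ if $\alpha=1/d$. Above it, the algorithm can miss the maximum of a Lipschitz function, from every starting point and with probability arbitrarily close to one. In these examples either the cooling schedule or the acceptance digits are tailored to the sequence. In the second case the schedule is non-increasing.

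*Keywords:* Derandomization; Digital sequences; Global optimization; Simulated annealing

## 1 Introduction

A simulated annealing (SA) algorithm searches for the supremum $\varphi^*$ of a function $\varphi$ by drawing candidates from Markov kernels and accepting them with a probability governed by temperatures $T_n$. Convergence on bounded sets for a fixed kernel was studied by Bélisle (1992). Implementations usually let the kernels shrink, and for Cauchy kernels and the ASA kernel of Ingber (1989) the permissible speed was studied by Yang (2000). If $p_n$ is the order of the proposal density of one coordinate far from the current point, then $p_n$ may decay like $n^{-1/d}$.

Gerber and Bornn (2017) proposed to take the first $R$ digits of each uniform input from a low-discrepancy sequence. For a fixed kernel they proved almost sure convergence for every finite $R$, and for $R=\infty$ when $d=1$. Gerber and Bornn (2018) gave corresponding statements for shrinking kernels, again under the sole cooling condition $\sum T_n\log n<\infty$.

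With shrinking kernels, however, a fixed $R$ has less and less influence, because $R$ digits only resolve steps of length at most of order $p_nb^R$. This suggests letting $R=R_n$ grow. One might expect this to be harmless as long as $p_nb^{R_n}\to0$, since the length of every macroscopic step then remains random.

In this work we show that the limit is reached much earlier, when $p_nb^{dR_n}$ becomes large. Reaching a distant maximizer requires a long step in all $d$ coordinates, and hence an input in one particular corner cell of the cube. Such inputs arrive at predictable times, about $b^{dR_n}$ iterations apart. A long step in a single coordinate takes only about $1/p_n$ iterations. Once the second time scale is the shorter one, the chain can move around the maximizer and be on the wrong side of it whenever a corner input arrives.

Theorems 1 and 2 turn this observation into a series test that applies to each individual $(t,d)$-sequence. They concern product kernels in dimension $d\ge2$, under the regularity and growth conditions of Section 3.1. In the worst case over sequences in a prime power base, the series is

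$$\Sigma_0(c)=\sum_{n\ge1}p_n^d\exp\big(-c\,p_nb^{dR_n}\big).\tag{1}$$

The algorithm converges if (1) diverges for all $c>0$, and it can fail if (1) converges for all $c>0$. Without the exponential factor, this is the Monte Carlo condition of Gerber and Bornn (2018, Theorem 1). At Ingber's rate, the number of digits that can safely be derandomized in the worst case is asymptotically $d^{-2}\log_bn$. Our counterexamples satisfy the conditions those authors place on the objective function and the cooling schedule, but either the schedule or the acceptance digits are tailored to the proposal digits.

We know of no earlier result in which the number of deterministic digits grows. The distance of low-discrepancy points to the corners has been studied for singular integrands (Hartinger et al., 2005; Owen, 2006). Here it is the timing of the corner visits that matters.

Section 2 describes the algorithm and Section 3 states the two theorems. Section 4 applies them to particular kernels and sequences. Section 5 contains the proofs.

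## 2 Setting

### 2.1 Notation and conventions

We fix integers $d\ge2$ and $b\ge2$ and put $\mathcal X=[0,1]^d$. Distances are taken in the supremum norm, $\lambda_d$ is Lebesgue measure, and a box is a product of intervals. We write $a_n\asymp a_n'$ if the ratio is bounded away from $0$ and $\infty$.

An interval of times is a set of consecutive integers. It is *aligned* if it has the form $\{ab^m,\dots,(a+1)b^m-1\}$. A statement holds for *late* times or intervals if it holds beyond some deterministic time, which may depend on the parameters fixed so far.

The Minkowski content of $A\subset\mathcal X$ is $\mathcal M(A)=\lim_{h\downarrow0}h^{-1}\lambda_d\{x\in\mathcal X:\operatorname{dist}(x,A)\le h\}$. Gerber and Bornn impose the following condition on the objective function.

**(D)** $\varphi$ is continuous and $\sup_{l<\varphi^*}\mathcal M(\{\varphi=l\})<\infty$.

### 2.2 Simulated annealing algorithms

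Let $K_n(y|x)$ be a positive transition density on $[0,1]$, with distribution function $F_n(x,\cdot)$. Given $X^0=x^0\in\mathcal X$ and inputs $(U^n,V^n)\in[0,1)^{d}\times[0,1)$, the candidate $Y^n$ has coordinates $Y_i^n=F_n^{-1}(X_i^{n-1},U_i^n)$. We set $X^n=Y^n$ if

$$\varphi(X^{n-1})-\varphi(Y^n)\le\tau_n:=-T_n\log V^n,\tag{2}$$

and $X^n=X^{n-1}$ otherwise. A schedule $(T_n)$ is *admissible* if $T_n>0$ and $\sum T_n\log n<\infty$.

### 2.3 Derandomizing a growing number of digits

A $b$-ary box is a box $\prod_i[a_ib^{-m_i},(a_i+1)b^{-m_i})\subset[0,1)^d$ with non-negative integers $a_i,m_i$. A sequence $(u^n)_{n\ge0}$ is a *$(t,d)$-sequence in base $b$* if, for every $m\ge t$, each $b$-ary box of volume $b^{t-m}$ contains exactly $b^t$ of the points indexed by each aligned interval of length $b^m$. Larger $b$-ary boxes then also receive their exact share. For all $b$ and $d$, such sequences exist for some $t$ (Niederreiter, 1992, Chapter 4).

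Let $(u^n)$ be a $(t,d)$-sequence, let $(v^n)$ be any sequence in $[0,1)$, and let $R_n\ge1$ be integers. The inputs are

$$U_i^n=b^{-R_n}\big(\lfloor b^{R_n}u_i^n\rfloor+\omega_i^n\big),\qquad V^n=b^{-R_n}\big(\lfloor b^{R_n}v^n\rfloor+\omega_{d+1}^n\big),$$

where the $\omega_i^n$ are independent and uniform on $(0,1)$. We write $\mathcal F_n$ for the $\sigma$-field generated by $\omega^1,\dots,\omega^n$. In Gerber and Bornn (2018), $R_n$ is constant and $(v^n)$ is a $(0,1)$-sequence with $v^0=0$.

## 3 Consistency and inconsistency of derandomized SA

### 3.1 Assumptions and additional notation

The assumptions involve a constant $\kappa\in(0,1]$ and numbers $p_n\in(0,1]$ tending to zero.

**(A1)** $K_n$ is continuous on $[0,1]^2$, satisfies $K_n(x+h|x)=K_n(x-h|x)$ whenever $x\pm h\in[0,1]$, and
$$\kappa p_n\le K_n(y|x)\le\frac{p_n}{\kappa(y-x)^2}.$$

**(A2)** $(p_n)$ is non-increasing and $(R_n)$ is non-decreasing. Both are constant on each *stage* $\{b^j,\dots,b^{j+1}-1\}$, and $p_n/p_{n+1}$ and $R_{n+1}-R_n$ are bounded.

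**(A3)** $n^{-1/d}/p_n=O(1)$ and $p_nb^{R_n}\log(1/p_n)\to0$.

**(A4)** $p_nb^{(d-1)R_n}\log(1/p_n)\to0$.

Put $\chi_i^n=1$ if $u_i^n\ge1-b^{-R_n}$, put $\chi_i^n=-1$ if $u_i^n<b^{-R_n}$, and put $\chi_i^n=0$ otherwise.

**Definition 1.** A time $n\ge1$ is *extreme* if $\chi^n\ne0$. It is a *corner time of type* $s\in\{-1,1\}^d$ if $\chi^n=s$. A *tour* is an interval of times that contains corner times of all $2^d$ types and is minimal for inclusion.

For an interval $I$ let $p(I)=\sum_{n\in I}p_n$. Let $q_n=(p_nb^{R_n})^d$ and $q_I=q_{\min I}$, and define

$$\Sigma(c)=\sum_{\text{tours }I}q_I\exp\big(-c\,p(I)\big),\qquad c>0.$$

### 3.2 Discussion of the assumptions

Assumption (A1) holds for the Cauchy and ASA kernels (Section 4.1). It determines $p_n$ only up to a constant factor, so (A2) allows the kernel itself to change at every iteration. The first part of (A3) is the usual restriction on the speed of shrinkage. The second part keeps the lengths of all macroscopic steps random. Assumption (A4) is needed only for the convergence results, and it follows from (A3) when $d=2$.

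We do not use conditions $(C_4)$–$(C_5)$ of Gerber and Bornn (2018). Read literally for $d\ge2$, they make the density of the first coordinate tend to zero uniformly, because two points can be separated through another coordinate. Theorem 1 is therefore proved directly, including for constant $R_n$.

### 3.3 Main results

We call the algorithm *consistent* if $\varphi(X^n)\to\varphi^*$ almost surely for every $(v^n)$, every admissible schedule, every $x^0$, and every measurable $\varphi$ that attains its supremum at a point of continuity.

**Theorem 1.** *Assume (A1)–(A4). If $\Sigma(c)=\infty$ for all $c>0$, then the algorithm is consistent.*

**Theorem 2.** *Assume (A1)–(A3) and $\Sigma(c)<\infty$ for all $c>0$. Let $\varepsilon\in(0,1)$.*

*(i) For every $(v^n)$ there are an admissible schedule and a Lipschitz function $\varphi$ satisfying (D), with $\varphi^*=1$, such that*
$$\mathbb P\big(\varphi(X^n)\le0\text{ for all }n\ge1\big)\ge1-\varepsilon\quad\text{for every }x^0\in\mathcal X.$$

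*(ii) There is an integer $r=r(b,d)$ with the following property. If every late aligned interval of length $b^r$ contains at most one extreme time, then the conclusion of (i) holds with a non-increasing schedule, for a suitable $(0,1)$-sequence $(v^n)$ with $v^0=0$.*

**Remark 1.** The theorems do not cover the case where $\Sigma(c)$ is finite for some $c$ and infinite for others. In Corollary 2 this gap amounts to a bounded number of digits.

**Remark 2.** In (i) the acceptance digits are arbitrary, so $(u^n,v^n)$ may be a $(t,d+1)$-sequence, but the schedule is not required to be monotone. In (ii) the schedule is monotone, but $(v^n)$ is correlated with $(u^n)$. We do not determine the threshold when monotonicity and joint equidistribution are both imposed.

## 4 Examples

### 4.1 Cauchy and ASA kernels

For a scale $\sigma\le1$, the truncated Cauchy density and the truncated ASA density are

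$$\frac{\sigma}{\pi Z(x)\big(\sigma^2+(y-x)^2\big)}\qquad\text{and}\qquad\frac{1}{2Z(x)(\sigma+|y-x|)\log(1+1/\sigma)}.$$

The normalizing constant $Z(x)$ lies in $[1/4,1]$ in the first case and in $[1/2,1]$ in the second. Hence (A1) holds with $p_n\asymp\sigma_n$ for the Cauchy kernel, and with $p_n\asymp1/\log(1+1/\sigma_n)$ for the ASA kernel. The classical choices, $\sigma_n=n^{-1/d}$ and $\sigma_n=\exp(-n^{1/d})$ respectively, both give $p_n\asymp n^{-1/d}$.

### 4.2 Worst-case sequences

**Corollary 1.** *Assume (A1)–(A3), and let $\Sigma_0$ be given by (1).*

*(a) If (A4) holds and $\Sigma_0(c)=\infty$ for all $c>0$, then the algorithm is consistent for every $t$ and every $(t,d)$-sequence.*

*(b) If $b$ is a prime power and $\Sigma_0(c)<\infty$ for all $c>0$, then the conclusion of Theorem 2(i) holds for some $t$ and some $(t,d)$-sequence, with $t=0$ if $b>d$. The conclusion of Theorem 2(ii) holds for some $t'$ and some $(t',d)$-sequence.*

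**Corollary 2.** *Assume (A1)–(A3) with $p_n\asymp n^{-\alpha}$, where $0<\alpha\le1/d$. Put*
$$R_n^*=\begin{cases}d^{-1}\log_b(n^\alpha\log n),&\alpha<1/d,\\ d^{-1}\log_b(n^{1/d}\log\log n),&\alpha=1/d.\end{cases}$$
*If $R_n-R_n^*\to-\infty$, then the conclusion of Corollary 1(a) holds. If $R_n-R_n^*\to+\infty$ and $b$ is a prime power, then the conclusions of Corollary 1(b) hold.*

### 4.3 Scrambled and symmetrized sequences

Nested uniform scrambling applies to each digit of each coordinate a uniform random permutation, chosen independently for each coordinate and each string of preceding digits. It preserves the $(t,d)$ property almost surely (Owen, 1995).

**Corollary 3.** *Assume (A1)–(A3) and $\sum p_n^{d-1}b^{-dR_n}<\infty$. Then the conclusion of Theorem 2(i) holds for almost every nested uniform scrambling of any $(t,d)$-sequence. The function and the schedule depend on the realized scrambling.*

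When $p_n\asymp n^{-1/d}$, the series converges as soon as $b^{dR_n}\ge n^{1/d}(\log n)^2$. At this rate, a typical scrambled sequence therefore tolerates at most $O(\log\log n)$ more digits than the worst sequence. Some sequences do much better.

**Corollary 4.** *For every $b$ there are a $t$ and a $(t,d)$-sequence in base $b$ for which the algorithm is consistent whenever (A1)–(A4) hold.*

This sequence is obtained by $b$-adic symmetrization (see Goda, 2017). For $p_n\asymp n^{-\alpha}$ it permits $R_n\sim\vartheta\log_bn$ for every $\vartheta<\alpha/(d-1)$, compared with $\alpha/d$ in the worst case.

## 5 Proofs and auxiliary results

### 5.1 Preliminaries

We assume (A1)–(A3) throughout. By (A3), $b^{dR_n}=o(n)$ and $\sum p_n^d=\infty$. A late stage on which $R_n=R$ therefore splits into aligned intervals of length $b^{dR+t}$, called *blocks*. For $j\in\{1,d-1\}$ it also splits into aligned intervals of length $b^{jR+3d+t}$, called *$j$-slots*.

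A block contains exactly $b^t$ corner times of each type. Hence it contains a tour, and a late tour meets at most two blocks. A tour starts and ends at corner times and is determined by its first time, so at most $2^db^t$ tours start in a given block. By (A2), $p_n$ and $q_n$ change by a bounded factor from one block to the next.

If $n$ lies in the block $\mathcal B$, then

$$q_n=b^{-t}\sum_{m\in\mathcal B}p_m^d.\tag{3}$$

Keeping one tour inside each block, we obtain, for some $n_0$,

$$\Sigma(c)\ge b^{-t}\sum_{n\ge n_0}p_n^d\exp\big(-cb^tp_nb^{dR_n}\big).\tag{4}$$

The first lemma holds for any adapted process with $X^n\in\{X^{n-1},Y^n\}$, whatever its acceptance rule. Put $h_n=p_nb^{R_n}/\kappa$, which tends to zero, and define the independent variables

$$\xi_n=\max_i\ \min\Big\{1,\frac{p_n}{\kappa\min(U_i^n,1-U_i^n)}\Big\}.$$

**Lemma 1.**

*(a) We have $\|Y^n-X^{n-1}\|_\infty\le\xi_n$. For $s=\pm1$, we have $s(Y_i^n-X_i^{n-1})\le h_n$ unless $\chi_i^n=s$.*

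*(b) Given $\mathcal F_{n-1}$, the $Y_i^n$ are independent, and $Y_i^n$ has density at most $b^{R_n}K_n(y|X_i^{n-1})$. Equality holds where $\chi_i^n(y-X_i^{n-1})>h_n$.*

*(c) For each $\gamma>0$ there is a constant $C_\gamma$ such that*
$$\mathbb P\Big(\sum_{n\in L}\xi_n>\gamma\Big)\le C_\gamma\,p(L)\le\tfrac12$$
*for all late $1$-slots $L$ and, under (A4), for all late $(d-1)$-slots.*

*Proof.* By (A1), $1-F_n(x,x+h)$ and $F_n(x,x-h)$ are at most $p_n/(\kappa h)$ for $h>0$. Parts (a) and (b) follow, since $U_i^n$ is uniform on a cell of length $b^{-R_n}$, which is the last cell if $\chi_i^n=1$ and the first if $\chi_i^n=-1$.

During a slot, each coordinate uses all its cells equally often. Thus $\sum_{n\in L}\mathbb E\,g(U_i^n)=|L|\int_0^1g$ for bounded measurable $g$. With $a=p_n/\kappa\le1$, this gives
$$\sum_{n\in L}\mathbb E\,\xi_n\le2d|L|a\big(1+\log(1/a)\big),\qquad\sum_{n\in L}\mathbb E\,\xi_n^2\le4d|L|a.$$
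The first bound, and hence $p(L)$, tends to zero by (A3) or (A4). Chebyshev's inequality gives (c) with $C_\gamma=16d/(\kappa\gamma^2)$. ∎

### 5.2 Proof of Theorem 1

Fix a cube $Q=\{y:\|y-z\|_\infty<4\gamma\}\subset\mathcal X$. We first show that $Y^n\in Q$ infinitely often, almost surely.

Call a time $n$ *exposed* if, for every $i$,
$$|X_i^{n-1}-z_i|\le2\gamma\quad\text{or}\quad\chi_i^n(z_i-X_i^{n-1})>0.$$
Let $n$ be exposed, with $h_n<\gamma$. If $\chi_i^n=0$, then $|Y_i^n-z_i|<3\gamma$ by Lemma 1(a). If $\chi_i^n=s\ne0$, then every $y$ with $3\gamma<s(y-z_i)<4\gamma$ satisfies $s(y-X_i^{n-1})>\gamma$. Lemma 1(b) therefore gives

$$\mathbb P(Y^n\in Q\mid\mathcal F_{n-1})\ge(\kappa\gamma)^dq_n.\tag{5}$$

For a late tour $I$, let $\hat I$ be the union of the $(d-1)$-slots that meet it. Call $I$ *quiet* if $\sum_{n\in L}\xi_n\le\gamma$ for each of these slots. Since $p(\hat I)-p(I)\to0$, Lemma 1(c) gives
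$$\mathbb P(I\text{ is quiet})\ge\exp\big(-2C_\gamma p(\hat I)\big)\ge\tfrac12\exp\big(-2C_\gamma p(I)\big).$$

If $I$ is quiet, then $\hat I$ contains an exposed time. There are two cases.

*Case 1: $|X_i^{n-1}-z_i|\le\gamma$ for some $i$ and some $n\in\hat I$.* Let $L$ be the slot containing $n$. For $j\ne i$ choose a sign $s_j$ with $s_j(z_j-X_j^{n-1})\ge0$. By the $(t,d)$ property, some $m\in L$ has $\chi_j^m=s_j$ for all $j\neq i$. Since $\|X^{m-1}-X^{n-1}\|_\infty\le\gamma$, the time $m$ is exposed.

*Case 2: there is no such pair $(i,n)$.* All steps in $\hat I$ have length at most $\gamma$, so the sign vector of $z-X^{n-1}$ is constant on $\hat I$. The tour contains a corner time of that type, and this time is exposed.

Each $\hat I$ meets a bounded number of blocks, and so a bounded number of the other sets $\hat I'$. The late tours therefore split into finitely many families, within each of which the sets $\hat I$ are disjoint. As $\Sigma(2C_\gamma)=\infty$, one family has $\sum q_I\,\mathbb P(I\text{ is quiet})=\infty$. Within it the events are independent and the $q_I$ are bounded, so $\sum q_I\mathbf 1\{I\text{ is quiet}\}=\infty$ almost surely.

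Since $q_n\asymp q_I$ on $\hat I$, (5) yields $\sum_n\mathbb P(Y^n\in Q\mid\mathcal F_{n-1})=\infty$ almost surely. Lévy's conditional Borel–Cantelli lemma shows that $Y^n\in Q$ infinitely often.

The last step follows Gerber and Bornn (2017, Lemmas 4 and 5). We have $\mathbb P(V^n<n^{-3})\le b^{R_n}n^{-3}=O(n^{-2})$, so $\sum\tau_n<\infty$ almost surely. By (2),
$$\varphi(X^m)\ge\varphi(Y^n)-\sum_{j>n}\tau_j\qquad\text{for }m\ge n.$$
For each $\delta>0$, the set $\{\varphi>\varphi^*-\delta\}$ contains a cube $Q$ as above. Hence $\liminf\varphi(X^m)\ge\varphi^*-\delta$ almost surely. ∎

### 5.3 Auxiliary results

In this subsection and the next, $\Sigma(c)<\infty$ for all $c>0$. By (4), this forces $R_n\to\infty$. We first construct acceptance rules that keep the candidates out of $B_0=[3/8,5/8]^d$. Section 5.4 realizes these rules by a function and a schedule.

**A nested family of sets.** Let $M=2^d$ and enumerate $\{-1,1\}^d$ as $s^1,\dots,s^M$. Put $\Gamma_0=[0,1]$. For each *generation* $\ell\ge1$ put $\rho_\ell=2^{-\ell-3}$ and
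$$\Gamma_\ell=[\tfrac14-\rho_\ell,\tfrac14+\rho_\ell]\cup[\tfrac34-\rho_\ell,\tfrac34+\rho_\ell].$$
Choose disjoint non-degenerate closed intervals $J_{\ell,1},\dots,J_{\ell,M}$ in $(\frac34+\rho_\ell,\frac34+2\rho_\ell)$, numbered from right to left. Let $J_{\ell,k,i}$ be $J_{\ell,k}$ if $s_i^k=1$, and its mirror image $1-J_{\ell,k}$ if $s_i^k=-1$. Define

$$H_{\ell,k}=\prod_{i=1}^dJ_{\ell,k,i}\quad(k\le M),\qquad D_{\ell,k}=\prod_{i=1}^d\Big(\Gamma_\ell\cup\bigcup_{k'=k}^MJ_{\ell,k',i}\Big)\quad(k\le M+1).$$

For $0\le m\le d$, let $E_{\ell,m}$ be the product of the first $m$ factors of $D_{\ell,1}$ and $d-m$ copies of $\Gamma_{\ell-1}$. Then

$$\Gamma_{\ell-1}^d=E_{\ell,0}\supset\dots\supset E_{\ell,d}=D_{\ell,1}\supset H_{\ell,1}\cup D_{\ell,2}\supset D_{\ell,2}\supset\dots\supset H_{\ell,M}\cup D_{\ell,M+1}\supset D_{\ell,M+1}=\Gamma_\ell^d.$$

Joining these lists gives a sequence $\mathcal X=S_0\supset S_1\supset\cdots$ with intersection $\{\frac14,\frac34\}^d$. Put $g(\ell)=(\ell-1)(d+2M)+d$, so that $D_{\ell,k}=S_{g(\ell)+2k-2}$ and $\Gamma_{\ell-1}^d=S_{g(\ell)-d}$.

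Choose $\gamma_\ell\in(0,1/16)$ smaller than the lengths of the components, and than the distances between components, of $\Gamma_{\ell-1}$ and of each factor of $D_{\ell,1}$. In each coordinate $i$, the set $D_{\ell,k+1}\cup B_0$ lies at least $\gamma_\ell$ beyond $H_{\ell,k}$ in direction $-s_i^k$. Lemma 1(a) thus gives, at late times,

$$X^{n-1}\in H_{\ell,k}\ \text{ and }\ Y^n\in D_{\ell,k+1}\cup B_0\quad\Longrightarrow\quad\chi^n=-s^k.\tag{6}$$

**Steered chains.** Suppose that deterministic integers $f_n$, called *floors*, are given on some set of times. An adapted process with $X^n\in\{X^{n-1},Y^n\}$ is *steered* by them if it obeys the following rules at those times.

**(F1)** It accepts $Y^n$ if $Y^n\in S_j$ and $X^{n-1}\notin S_j$ for some $j\le f_n$.

**(F2)** It rejects $Y^n$ if $X^{n-1}\in S_j$ and $Y^n\notin S_j$ for some $j\le f_n$.

**(F3)** It accepts $Y^n$ if $n$ is extreme and $Y^n\in S_{f_n}$.

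The rules never conflict, because the $S_j$ are nested. All estimates below are uniform over steered chains. In Lemmas 2 and 3, probabilities are conditional on the past at the start of the interval considered.

**Lemma 2.** *Fix $\ell$, write $\gamma=\gamma_\ell$, and let $S_j$ be one of the sets $E_{\ell,m}$ or $D_{\ell,k}$. Let $L$ be a late $1$-slot on which $f_n\ge j$. Suppose that a steered chain enters $L$ at a point $x$ of the component $\prod P_{i'}$ of $S_j$. Let $J$ be a component of the $i$-th factor of $D_{\ell,1}$, lying at distance at least $\gamma$ from $x_i$ in direction $s=\pm1$.*

*Then, with probability at least $\kappa\gamma b^{-3d}p(L)/4$, some $n\in L$ satisfies*
$$\chi_i^n=s,\quad Y_i^n\in J,\qquad\chi_{i'}^n=0,\quad Y_{i'}^n\in P_{i'}\ \ (i'\ne i),\qquad\sum_{m\in L\setminus\{n\}}\xi_m\le\gamma/2.$$

*Proof.* Let $\Delta^-=[b^{-3},2b^{-3})$ and $\Delta^+=[1-2b^{-3},1-b^{-3})$. By (A1), $F_n(y,y)\to1/2$ uniformly for $y\in[1/8,7/8]$. At late times, an input in $\Delta^+$ therefore moves such a point to the right, and an input in $\Delta^-$ moves it to the left. In both cases the step is at most $b^3p_n/\kappa\le\gamma/4$.

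For $i'\neq i$, put $\Delta_{i'}=\Delta^+$ if $x_{i'}$ is in the left half of $P_{i'}$, and $\Delta_{i'}=\Delta^-$ otherwise. Let $R\ge3$ be the value of $R_n$ on $L$. Exactly $|L|b^{-R-3(d-1)}$ times $n\in L$ satisfy $\chi_i^n=s$ and $u_{i'}^n\in\Delta_{i'}$ for all $i'\ne i$. At these times $U_{i'}^n\in\Delta_{i'}$ and $\chi_{i'}^n=0$.

For each such $n$, consider the intersection of the three events
$$\sum_{m\in L,\,m<n}\xi_m\le\gamma/4,\qquad Y_i^n\in J,\qquad\sum_{m\in L,\,m>n}\xi_m\le\gamma/4.$$
On the first event, $X^{n-1}$ is within $\gamma/4$ of $x$, and by (F2) it is in the same component of $S_j$. Each $P_{i'}$ is either $[0,1]$ or a subinterval of $[1/8,7/8]$ of length at least $\gamma$. Hence $Y_{i'}^n\in P_{i'}$ for $i'\ne i$.

By Lemma 1(b) and (c), the intersection has probability at least $\frac12\cdot\kappa\gamma p_nb^R\cdot\frac12$. It implies $\xi_n\ge3\gamma/4$, so the intersections for different $n$ are disjoint. Summing over $n$ proves the lemma. ∎

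A *manoeuvre of generation $\ell$* is a pair $(A,A')$ of one of the forms
$$(E_{\ell,m-1},E_{\ell,m}),\qquad(D_{\ell,k},H_{\ell,k}),\qquad(D_{\ell,k},D_{\ell,k+1}).$$

**Lemma 3.** *For each $\ell$ there is a $c>0$ with the following property. Let $(A,A')$ be a manoeuvre of generation $\ell$, and let $G$ be a late interval without corner times. Then there are floors on $G$, with values in $[g(\ell),g(\ell)+2M]$, such that a steered chain entering $G$ in $A$ leaves $G$ in $A'$ with probability at least $1-4\exp(-c\,p(G))$.*

*Proof.* The $1$-slots contained in $G$ have total $p$-mass at least $p(G)-o(1)$. It suffices to bound the failure probability by $2\prod_{L\subset G}(1-c\,p(L))$.

For $(E_{\ell,m-1},E_{\ell,m})$, take $f_n=g(\ell)+2M$. In each slot apply Lemma 2 with $i=m$, taking for $J$ a component of $\Gamma_\ell$ farthest from $x_m$. The resulting candidate lies in $E_{\ell,m}$. By (F1) and (F2), the chain is in $E_{\ell,m}$ from then until the end of $G$. This gives the bound.

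For the other manoeuvres, put $s=s^k$ if $A'=H_{\ell,k}$, and $s=-s^k$ if $A'=D_{\ell,k+1}$. Call $n$ *cold* if $\chi_i^n=-s_i$ for some $i$, and *hot* otherwise. Take $f_n=g(\ell)+2M$ at cold times and $f_n=g(\ell)+2k-2$ at hot times. By (F2), the chain remains in $D_{\ell,k}$.

The set $A'$ is absorbing during $G$. Indeed, leaving $A'$ within $D_{\ell,k}$ requires some coordinate $i$ to move by at least $\gamma_\ell$ in direction $-s_i$. At hot times Lemma 1(a) excludes this. At cold times (F2) prevents an exit from $D_{\ell,k+1}$. It also prevents an exit from $H_{\ell,k}$, except into $D_{\ell,k+1}$, and that would require a corner time by (6).

Let $J_i$ be the outermost component, in direction $s_i$, of the $i$-th factor of $D_{\ell,k}$. Then $\prod J_i\subset A'$. Let $\nu$ be the number of coordinates $i$ in which the current state lies outside $J_i$.

Suppose that $\nu\ge1$ at the start of a slot $L\subset G$, and apply Lemma 2 to one such coordinate with $J=J_i$. The time it provides is hot and extreme, so the candidate is accepted by (F3). Thus $\nu$ decreases by one over $L$ with probability at least $c_1p(L)$, where $c_1=\kappa\gamma_\ell b^{-3d}/4$. An increase of $\nu$ requires a change of component, so by Lemma 1(c) it has probability at most $C_1p(L)$, where $C_1=C_{\gamma_\ell/2}$.

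Choose $\theta\in(0,1/2]$ with $c_1(\theta^{-1}-1)\ge C_1+1$, and put $\Psi=1-\theta^\nu$. The expected change of $\Psi$ over $L$ is at most
$$\theta^\nu p(L)\big[C_1-c_1(\theta^{-1}-1)\big]\le-\theta^dp(L)\,\Psi.$$
Stop at the first slot boundary at which $\nu=0$. Since $\Psi\ge1/2$ until then, the probability of never stopping is at most $2\prod_{L\subset G}(1-\theta^dp(L))$. ∎

We now use the gaps between corner times to move the chain to a box $H_{\ell,k}$ that the next corner inputs do not threaten. The idea resembles offline paging (Belady, 1966), where one evicts a page that will not be requested soon.

**Lemma 4.** *Let $\varepsilon\in(0,1)$. There are times $N\le N'$, with $N$ arbitrarily large, a non-decreasing sequence $(\ell_n)_{n\ge N}$ tending to infinity with $h_n<\gamma_{\ell_n}$, and floors $f_n\in[g(\ell_n),g(\ell_n)+2M]$, $n\ge N$, such that every chain steered by them satisfies*

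$$X^{n-1}\in\Gamma_{\ell_n-1}^d\ \text{ for all }n\ge N,\qquad Y^n\notin B_0\ \text{ for all }n>N'\tag{7}$$

*with probability at least $1-\varepsilon/2$.*

*Proof.* **Selecting the gaps.** A late tour $I$ contains at most $m_0=2^{d+1}b^t$ corner times. Among its pairs of consecutive corner times, select one for which the gap $G$ strictly between them has the largest $p$-mass. The gap may be empty. We have $p(G)\ge p(I)/m_0-1$.

List the selected pairs in order, without repetition, and let $G_1,G_2,\dots$ be their gaps. Let $W_m$ be the interval from the corner time that closes $G_m$ to the corner time that opens $G_{m+1}$, both included. It contains no selected pair, and hence no tour. So there is an index $k(m)$ such that $W_m$ has no corner time of type $-s^{k(m)}$. In particular, $W_m$ meets at most two blocks.

Let $\bar q_m$ be the sum of $q_n$ over the corner times in $W_m$. If the tour $I$ selected $G_m$, then $W_m$ begins inside $I$, so $\bar q_m=O(q_I)$. Consequently

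$$\sum_m\bar q_m\exp\big(-c\,p(G_m)\big)<\infty\quad\text{for all }c>0.\tag{8}$$

Every late corner time lies in some $W_m$, so $\sum\bar q_m=\infty$ by (3). It follows that $\limsup p(G_m)=\infty$.

**Choosing the floors.** We use two strings of manoeuvres.

- A *transfer* of generation $\ell$ leads from $D_{\ell,1}$ through $D_{\ell,2},\dots,D_{\ell,k}$ to a prescribed $H_{\ell,k}$.
- A *promotion* to generation $\ell$ first leads from $D_{\ell-1,1}$ to $\Gamma_{\ell-1}^d$ by manoeuvres of generation $\ell-1$; this part is omitted if $\ell=1$. It continues through the sets $E_{\ell,m}$ to $D_{\ell,1}$ and ends with a transfer.

A string of $a\le2M+d$ manoeuvres is run on a gap $G$ by cutting $G$ into $a$ intervals, each of $p$-mass at least $p(G)/a-1$. It *succeeds* if each manoeuvre ends in its target set. By Lemma 3, on a late gap and from the correct initial set, either string fails with probability at most
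$$\pi_\ell(G)=C'_\ell\exp\big(-c'_\ell\,p(G)\big),$$
for some positive constants $C'_\ell$ and $c'_\ell$.

Let $C_*=(256/\kappa)^d$. By (8) and the unboundedness of $p(G_m)$, we can choose $m_1<m_2<\cdots$ such that
$$\pi_\ell(G_{m_\ell})+C_*\sum_{m\ge m_\ell}\bar q_m\pi_\ell(G_m)\le\varepsilon2^{-\ell-1}.$$
We take $m_\ell$ so large that, from $G_{m_\ell}$ on, $h_n<\gamma_\ell$ and all statements about late times hold for generations up to $\ell$.

On $G_{m_\ell}$ run a promotion to generation $\ell$. On $G_m$ with $m_\ell<m<m_{\ell+1}$ run a transfer of generation $\ell$. The destination on $G_m$ is always $H_{\ell,k(m)}$. On $W_m$ with $m_\ell\le m<m_{\ell+1}$ put $f_n=g(\ell)+2M$. Let $\ell_n$ be the generation whose floors are in use at time $n$, and let $N$ and $N'$ be the first and last times of $G_{m_1}$.

**Estimating the probability.** After a successful promotion to generation $\ell$, (F2) keeps the chain in $D_{\ell,1}$. The following transfers and the next promotion thus start from the correct set. If all promotions succeed, (F2) also gives the first half of (7).

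In every coordinate, $D_{1,1}$ is at distance at least $1/16$ from $B_0$. By Lemma 1 and (A1), a candidate generated from $D_{1,1}$ can fall in $B_0$ only at a corner time, and then with conditional probability at most $C_*q_n$. If the string on $G_m$ succeeds, then (F2) and (6) keep the chain in $H_{\ell,k(m)}$ throughout $W_m$, and no candidate in $W_m$ falls in $B_0$.

For $m_\ell\le m<m_{\ell+1}$, the probability that the first $\ell$ promotions succeed and that a candidate in $W_m$ falls in $B_0$ is therefore at most $C_*\bar q_m\pi_\ell(G_m)$. Adding these bounds to the failure probabilities of the promotions gives at most $\varepsilon/2$. ∎

### 5.4 Proof of Theorem 2

Take $N\ge2$, $N'$, $(\ell_n)$ and $(f_n)$ from Lemma 4.

**Step 1: sets that are unlikely to be visited.** The conditional density of $Y^n$ is at most $\Lambda_n=(b^{R_n}\max K_n)^d$. For $j\ge1$ choose $n_j\ge N$ such that $g(\ell_n)-d>j$ for all $n>n_j$. Then choose $\eta_j\in(0,2^{-j}]$ so small that the set $Z_j=\{x:0<\operatorname{dist}(x,S_j)<\eta_j\}$ satisfies
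$$\lambda_d(Z_j)\sum_{n\le n_j}\Lambda_n\le\varepsilon2^{-j-3}.$$
Let $z=(\frac12,\dots,\frac12)$, and let $B\subset B_0$ be the closed cube with centre $z$ and radius $\beta$. Take $\beta$ so small that $\lambda_d(B)\sum_{n\le N'}\Lambda_n\le\varepsilon/8$. Finally put $\delta_n=\varepsilon2^{-n-3}b^{-R_n}$, and note that $\mathbb P(-\log V^n\notin[\delta_n,1/\delta_n])\le2b^{R_n}\delta_n$.

For every $(v^n)$, every $x^0$ and every steered chain, the following event $\mathcal E$ has probability at least $1-\varepsilon$:

- (7) holds, and no candidate lies in $B$;
- $Y^n\notin Z_j$ whenever $n\le n_j$;
- $\delta_n\le-\log V^n\le1/\delta_n$ for all $n$.

**Step 2: the function.** Let $w_j>0$ be weights, to be chosen in Step 4, with

$$w_j\le\eta_j/2,\qquad w_{j+1}\le w_j/4.\tag{9}$$

Put $\psi_j(h)=w_j\big(\min(1,h/\eta_j)+h\big)$ and define

$$\varphi_0(x)=-\sup_{j\ge1}\psi_j\big(\operatorname{dist}(x,S_j)\big),\qquad\varphi(x)=\max\big\{\varphi_0(x),\,1-2\|x-z\|_\infty/\beta\big\}.$$

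The function $\varphi_0$ is $1$-Lipschitz and takes values in $[-1/2,0]$. Hence $\varphi$ is Lipschitz, $\varphi^*=1$, and $\varphi=\varphi_0$ outside $B$. Moreover,

$$\varphi_0\ge-2w_{j+1}\ge-w_j/2\ \text{ on }S_j,\qquad\varphi_0\le-w_j\ \text{ outside }S_j\cup Z_j.\tag{10}$$

We check (D). For $0\le l<1$, the level set is the boundary of a cube, together with $2^d$ points if $l=0$.

For $l<0$, only the finitely many $j$ with $2w_j\ge|l|$ affect the sets $\{\varphi\ge l\}$ and $\{\varphi>l\}$. Both sets are therefore finite unions of boxes. For these $j$, enlarge each component of $S_j$ by $a_j=\psi_j^{-1}(|l|)\le1$. The level set is covered by the boundaries of the enlarged boxes and of one cube contained in $B$. It is thus a finite union of degenerate closed boxes. Its Minkowski content exists and is at most twice the total area of those boundaries.

By (9), all but at most one of these $j$ have $w_j\ge|l|$, and hence $a_j\le2^{-j}$. Each $S_j$ has at most $(M+2)^d$ components, and their diameters decay geometrically in $j$. Since $d\ge2$, the total area is bounded uniformly in $l$. This proves (D).

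**Step 3: the algorithm follows the rules.** Put $T_n=2/\delta_1$ for $n<N$. Suppose that the remaining parameters are chosen so that, on $\mathcal E$ and for $n\ge N$,

$$\tau_n<w_{g(\ell_n)}/2,\qquad\text{and}\qquad2w_{f_n+1}\le\tau_n<w_{f_n}/2\ \text{ if }n\text{ is extreme}.\tag{11}$$

Consider the steered chain that uses (2) whenever none of (F1)–(F3) applies. We show that on $\mathcal E$ each of its decisions agrees with (2). It then coincides on $\mathcal E$ with the SA algorithm.

On $\mathcal E$ we have $\tau_1\ge2$, so $X^1=Y^1$. Every state $X^n$ with $n\ge1$ is therefore a present or earlier candidate. In particular $\varphi=\varphi_0\le0$ at all these states and at all candidates.

If (F3) applies, the loss is at most $2w_{f_n+1}$ by (10), so (2) accepts.

Suppose that (F1) or (F2) applies with index $j$. By (7), $X^{n-1}\in S_{g(\ell_n)-d}$. So $j\ge g(\ell_n)-d$ is automatic for (F1), and can be arranged for (F2) by increasing $j$. Then $n\le n_j$, so neither $X^{n-1}$ nor $Y^n$ lies in $Z_j$. By (10), the one of these two points that lies in $S_j$ has a value larger by at least $w_j/2$. This settles (F1). By (11), it also settles (F2) if $n$ is extreme or $j\le g(\ell_n)$.

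In the remaining case of (F2), $S_j$ is a union of components of $D_{\ell_n,1}$, and the proposed step has length at most $h_n<\gamma_{\ell_n}$. Hence $Y^n\notin D_{\ell_n,1}$, and the argument applies with $j=g(\ell_n)$.

**Step 4: the parameters.** It remains to achieve (9) and (11) with an admissible schedule.

*Part (i).* Each integer occurs only finitely often as a floor. We can therefore choose the $w_j$ recursively so that (9) holds and $w_{j+1}<\delta_n^2w_j/4$ whenever $f_n=j$. For $n\ge N$ put $T_n=2w_{f_n+1}/\delta_n$. On $\mathcal E$,
$$2w_{f_n+1}\le\tau_n\le2w_{f_n+1}/\delta_n^2<w_{f_n}/2\le w_{g(\ell_n)}/2,$$
which gives (11). Also $T_n\le\delta_n\le2^{-n}$ for $n\geq N$, so the schedule is admissible.

*Part (ii).* Choose $r=r(b,d)$ such that, for each $a\in\{0,\dots,2M\}$, the set $\{v:8^{-a}/4\le-\log v<8^{-a}/2\}$ contains a $b$-ary interval $O_a$ of length $b^{-r}$. Take $N\ge b^r$ so large that $R_N\ge r$ and that the hypothesis of (ii) holds for all aligned intervals of length $b^r$ that meet $[N,\infty)$.

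Start from the van der Corput sequence, which maps $n=\sum_je_jb^j$ to $\sum_je_jb^{-j-1}$. On each aligned interval of length $b^r$, add a fixed vector modulo $b$ to the first $r$ digits. The result is still a $(0,1)$-sequence. Indeed, for $m\le r$ the first $m$ digits take all values on each aligned interval of length $b^m$. For $m>r$, the digits in positions $r+1,\dots,m$ label the subintervals of length $b^r$, and on each of these the first $r$ digits take all values.

If such an interval contains an extreme time $n\ge N$, choose its vector so that $v^n\in O_{f_n-g(\ell_n)}$. Otherwise use the zero vector. Then $v^0=0$, and $V^n\in O_{f_n-g(\ell_n)}$ at every extreme time $n\ge N$.

Choose $w_1,\dots,w_d$ satisfying (9). Given the weights up to index $g(\ell)$, set
$$T_n=\Theta_\ell\ \text{ when }\ell_n=\ell,\qquad w_{g(\ell)+a}=8^{-a}\Theta_\ell\ \text{ for }1\le a\le2M+d.$$
Here $\Theta_\ell>0$ is so small that (9) holds and that $\Theta_\ell<\delta_nw_{g(\ell)}/2$ for the finitely many $n$ with $\ell_n=\ell$. This inequality gives the first part of (11) and admissibility. The choice of the intervals $O_a$ gives the second part. Since $\Theta_1<2/\delta_1$ and $\Theta_{\ell+1}<w_{g(\ell+1)}<\Theta_\ell$, the schedule is non-increasing. ∎

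### 5.5 Proofs of the corollaries

The sequence in the next lemma is a reordered and digit-permuted sequence of Faure type (Faure, 1982). Constructions in which each output digit depends on only finitely many digits of the index are due to Hofer and Larcher (2010) and Hofer (2012). We use that idea to control two opposite corners.

**Lemma 5.** *Let $b$ be a prime power. There are a $t$, equal to $0$ if $b>d$, a $(t,d)$-sequence in base $b$, and a $c_0>0$ such that, for all large $R$,*
$$u^n\in[0,b^{-R})^d\ \text{ and }\ u^m\in[1-b^{-R},1)^d\quad\Longrightarrow\quad|n-m|\ge c_0b^{dR}.$$

*Proof.* First let $b>d$, so that $b\ge3$. Take distinct non-zero elements $\zeta_1,\dots,\zeta_d$ of $\mathbb F_b$ and extend them periodically. In $\mathbb F_b[x]$ put
$$\phi_j=1-x/\zeta_j,\qquad\Pi_j=\zeta_{j+1}^{-1}\phi_1\cdots\phi_j\quad(j\ge0),$$
so that $\Pi_j$ has degree $j$. Identify digits with field elements by a bijection fixing $0$ and $1$. To $n=\sum_je_jb^j$ associate the polynomial $\Phi_n=\sum_je_j\Pi_j$. Expand $\zeta_i\Phi_n=\sum_{k\ge1}a_{i,k}\phi_i^{k-1}$ and put
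$$u_i^n=\sum_{k\ge1}\iota(a_{i,k})b^{-k},$$
where $\iota:\mathbb F_b\to\{0,\dots,b-1\}$ is a bijection with $\iota(0)=0$ and $\iota(1)=b-1$. These sums are finite.

On an aligned interval of length $b^m$, $\Phi_n$ runs through a coset of the polynomials of degree less than $m$. By the Chinese remainder theorem, a $b$-ary box of volume $b^{-m}$ prescribes $\Phi_n$ modulo a polynomial of degree $m$. It therefore receives exactly one point, and $(u^n)$ is a $(0,d)$-sequence.

The residue of $\Phi_n$ modulo $(\phi_1\cdots\phi_d)^R$ corresponds bijectively to $n\bmod b^{dR}$. Hence $u^n\in[0,b^{-R})^d$ exactly when $n\equiv0\pmod{b^{dR}}$.

Since $x=\zeta_i(1-\phi_i)$, we have $u^m\in[1-b^{-R},1)^d$ exactly when $x\Phi_m\equiv1$ modulo each $\phi_i^R$. The telescoping identity
$$x\sum_{j<dR}\Pi_j=1-(\phi_1\cdots\phi_d)^R$$
shows that this means $m\equiv(b^{dR}-1)/(b-1)\pmod{b^{dR}}$. This residue lies between $b^{dR-1}$ and $b^{dR}/2$, so $|n-m|\ge b^{dR-1}$.

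If $b\le d$, carry out the construction in a base $b^a>d$ and apply the bound with $\lfloor R/a\rfloor$ digits. The sequence is a $(t,d)$-sequence in base $b$ with $t=d(a-1)$. Indeed, a $b$-ary box of volume $b^{t-m}$ splits into $b^a$-ary boxes of a common volume at least $b^{-m}$, and each receives its exact share of an aligned interval of length $b^m$. ∎

**Proof of Corollary 1.** Part (a) follows from (4) and Theorem 1.

In (b), the convergence of $\Sigma_0$ forces $R_n\to\infty$. Use the sequence of Lemma 5. As $(R_n)$ is non-decreasing, a late tour starting at $n$ has length at least $c_0b^{dR_n}$. Its $p$-mass is thus at least $c_1p_nb^{dR_n}$, for a constant $c_1>0$. At most $2^db^t$ tours start in each block, so (3) gives
$$\Sigma(c)\le2^d\Sigma_0(cc_1)+O(1).$$
Hence Theorem 2(i) applies.

For the last assertion put $t'=t+r+2d$. A late aligned interval of length $b^{t'}$ lies in one of length $b^{R_n+t}$, so it contains at most $2db^t\le b^{t'-r}$ extreme times. Permute its points so that the extreme ones fall in distinct aligned subintervals of length $b^r$. The result is a $(t',d)$-sequence satisfying the hypothesis of Theorem 2(ii). No point has moved by more than $b^{t'}$ places, so the separation in Lemma 5 persists with $c_0/2$. As before, $\Sigma(c)<\infty$ for all $c$. ∎

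**Proof of Corollary 2.** Put $a_n=b^{d(R_n-R_n^*)}$. Up to constant factors in the terms and in $c$, the series $\Sigma_0(c)$ is
$$\sum_n n^{-\alpha d-ca_n}\quad\text{if }\alpha<1/d,\qquad\sum_n n^{-1}(\log n)^{-ca_n}\quad\text{if }\alpha=1/d.$$
It diverges for all $c$ if $a_n\to0$, and converges for all $c$ if $a_n\to\infty$. In the first case the expression in (A4) is $O(n^{-\alpha/d}\log^2n)$, so (A4) holds. ∎

**Proof of Corollary 3.** A late tour that starts at a time $n$ of type $s$ contains a time $m>n$ of type $-s$. Its $p$-mass is at least $c_1p_n(m-n)$, for a constant $c_1>0$.

Consider, in one coordinate, the probability that the scrambled points $n$ and $m$ lie in prescribed opposite end cells of length $b^{-R_n}$. It is zero if their original first digits agree. Otherwise it equals $b^{-2(R_n-1)}/(b(b-1))\le2b^{-2R_n}$. Coordinates are scrambled independently, so
$$\mathbb E\,\Sigma(c)\le O(1)+4^d\sum_nq_nb^{-2dR_n}\sum_{j\ge1}\exp(-cc_1p_nj)\le O(1)+\frac{4^d}{cc_1}\sum_np_n^{d-1}b^{-dR_n}<\infty.$$
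Taking $c=1,\frac12,\frac13,\dots$ shows that almost surely $\Sigma(c)<\infty$ for all $c>0$. Theorem 2(i) applies. ∎

**Proof of Corollary 4.** Take a $(t_0,d)$-sequence in which no coordinate of any point has an eventually constant expansion. Almost every scrambled sequence has this property. For $a\in\{0,\dots,b-1\}^d$, consider the map that adds $a_i$ modulo $b$ to every digit of coordinate $i$. Replace each point by its $b^d$ images under these maps, listed consecutively.

The maps permute the $b$-ary boxes of any given shape, so the result is a $(t_0+d,d)$-sequence. A late group of $b^d$ images that contains one corner time contains corner times of all types. Every block therefore contains a tour of length at most $b^d$. By (3) and $\sum p_n^d=\infty$, we have $\Sigma(c)=\infty$ for all $c>0$, and Theorem 1 applies. ∎
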